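\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\rD}{\mathsf{D}}
\newcommand{\rN}{\mathsf{N}}
\newcommand{\rC}{\mathsf{C}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\rF}{\mathsf{F}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\cost}{\mathrm{cost}}

\title{The Exponential Complexity of Data-Driven\\ Norm Synthesis and Revision under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Synthesising a conditional norm from labelled traces of agent behaviour is NP-complete, and so is revising one minimally. In this paper, we ask how fast these problems can be solved when the traces contain $n$ distinct states. We show that the largest possible number of strictest norms obeyed on a set of traces is $\lambda^{n-o(n)}$, for a constant $\lambda$ with $2.09<\lambda\le 2.5$. We give a synthesis algorithm that takes time $\lambda^n$, up to a polynomial factor, and prove that no smaller base is possible under the Strong Exponential Time Hypothesis (SETH). For minimal revision, with distance measured by the number of states added and removed, the optimal base under SETH is $4$ for prohibitions and $5$ for obligations. Without any complexity assumption, the best policy for revising a norm on counterexamples needs $\lambda^{n\pm o(n)}$ rounds in the worst case. The exact value of $\lambda$ is left open.
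\end{abstract}

\section{Introduction}

A conditional norm with a deadline tells the agents in a multi-agent system (MAS) that, once a certain condition has arisen, a certain state must be avoided (a prohibition) or reached (an obligation) before the deadline. The objective of the MAS often cannot be written in the language of its norms. The designer can then collect traces of the system, label each according to whether it met the objective, and look for a norm that is violated on exactly the bad traces.

Dell'Anna et al.~\cite{source} introduced this \emph{norm synthesis} problem and proved it NP-complete for prohibitions and for obligations. From this they derived the NP-hardness of \emph{minimal revision}, where the new norm must be close to an existing one. These results do not say how much better than exhaustive search an algorithm can be, or whether revision is harder than synthesis. If the traces contain $n$ distinct states, a norm is a triple of sets of states, so there are $8^n$ candidates of each kind. The reductions in \cite{source} use two states per Boolean variable, and their instances can be solved by trying about $2^{n/2}$ assignments.

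In this paper, we give upper bounds and lower bounds whose bases match under the Strong Exponential Time Hypothesis (SETH). Call a norm \emph{strictest} for a set of traces if it is obeyed on all of them and cannot be strengthened without losing this property. The largest number of inequivalent strictest norms on $n$ states grows at some exponential rate $\lambda$. We show that, for every fixed $m$, a set of $m$ norms can be synthesised in time $\lambda^{mn}$ up to a polynomial factor, and that SETH excludes every smaller base. One might expect $\lambda=2$, because $2^n$ candidates suffice once the condition of a prohibition is known. An example with 16 states on a circle shows that in fact $\lambda>2.09$. We also prove $\lambda\le2.5$.

Minimal revision turns out to be harder. When distance is the number of states added to or removed from the three sets, the optimal base under SETH is $4$ for prohibitions and $5$ for obligations, although the two kinds of norm have the same expressive power. It is also $5$ for finding a norm with the fewest misclassified traces. Finally, we consider a designer who revises a norm each time a misclassified trace is observed. With no complexity assumption, the best policy needs $\lambda^{n\pm o(n)}$ rounds in the worst case, while staying as close as possible to the original norm can take $4^{n-4}$ rounds for a prohibition and $5^{n-4}$ for an obligation.

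The closest earlier work is \cite{source} and its later version \cite{coine}, which establish NP-completeness, also for sets of norms. A practical revision method is developed and evaluated in \cite{jair}. We know of no earlier work on the base of the exponential running time for these problems. For the related problem of finding an automaton consistent with a sample, lower bounds under exponential time hypotheses are given in \cite{fernau}. Several of our techniques come from elsewhere. Counting strictest norms is analogous to counting maximal cliques \cite{moonmoser}, and our upper bound on $\lambda$ uses a random partition of the kind used for set-pair inequalities \cite{tuza}. Our algorithm adapts Berge's sequential method for listing the minimal transversals of a hypergraph \cite{berge}. Our reductions start from a theorem of Lampis \cite{lampis}, and borrow from \cite{source} the device of two auxiliary states whose roles are forced. Revision on counterexamples is Angluin's model of learning with equivalence queries, and our lower bound for it is an adversary argument of the kind she used \cite{angluin}.

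\section{Preliminaries}

In this section we recall the setting of \cite{source} and put prohibitions and obligations into a common form.

A \emph{state} is an assignment to a finite set of propositions, and a \emph{trace} $\rho$ is a finite sequence of states $\rho[1],\rho[2],\ldots$. A \emph{segment} of a trace is a non-empty contiguous part of it. The data is a finite set $\Gamma$ of traces, partitioned into positive traces $\Gamma_T$ and negative traces $\Gamma_F$. We write $S$ for the set of states occurring in $\Gamma$, and $n=|S|$. Every set of states is defined by the disjunction of the descriptions of its members, so we give the three formulas of a norm as sets of states. In our constructions, the states can be any $n$ distinct assignments to $\lceil\log_2 n\rceil$ propositions.

\begin{definition}[Conditional Norms and Violation]
A trace $\rho$ violates the \emph{prohibition} $(X_C,P(X_P),X_D)$ if there are $i\le j$ with $\rho[i]\in X_C$, $\rho[j]\in X_P$, and $\rho[k]\notin X_D$ for all $i<k<j$. It violates the \emph{obligation} $(X_C,O(X_O),X_D)$ if there are $i\le j$ with $\rho[i]\in X_C$, $\rho[j]\in X_D$, and $\rho[k]\notin X_O$ for all $i\le k\le j$.
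\end{definition}

These are the conditions used in the proofs in \cite{source}. A set of norms \emph{classifies $\Gamma$ correctly} if every negative trace violates one of them and no positive trace violates any.

A state can play one of five \emph{roles} in a norm. It can discharge the norm ($\rD$), be neutral ($\rN$), detach the norm ($\rC$), complete a violation ($\rP$), or be forbidden outright ($\rF$). We order the roles by
\[
\rD<\rN<\rC<\rF \qquad\text{and}\qquad \rN<\rP<\rF,
\]
with $\rC$ and $\rP$ incomparable.

\begin{definition}[Profile]
A \emph{profile} on a set of states assigns a role to each state. We write $f\le g$ if $f(x)\le g(x)$ for every state $x$. A trace \emph{violates} $f$ if it contains a state with role $\rF$, or a segment whose roles spell $\rC\rN^r\rP$ for some $r\ge0$.
\end{definition}

The profile of a prohibition $(X_C,P(X_P),X_D)$ is $\rF$ on $X_C\cap X_P$, $\rC$ on $X_C\setminus X_P$, $\rP$ on $X_P\setminus X_C$, $\rD$ on $X_D\setminus(X_C\cup X_P)$, and $\rN$ elsewhere. An obligation $(X_C,O(X_O),X_D)$ is violated on the same traces as the prohibition $(X_C\setminus X_O,P(X_D\setminus X_O),X_O)$, and we give it the profile of this prohibition.

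\begin{lemma}\label{lem:profile}
A norm and its profile are violated on the same traces. Every profile is the profile of a prohibition and of an obligation. If $f\le g$, then every trace that violates $f$ violates $g$.
\end{lemma}

\begin{proof}
For the first claim it suffices to consider a prohibition. If $\rho$ violates it, choose witnesses $i\le j$ with $j-i$ least. If $i=j$, then $\rho[i]$ has role $\rF$. Otherwise $\rho[i]\notin X_P$, $\rho[j]\notin X_C$, and no state strictly between them is in $X_C\cup X_P$, since each of these would give a closer pair of witnesses. Hence the roles from $i$ to $j$ spell $\rC\rN^r\rP$. The converse is immediate.

Given $f$, let $U=\{x:f(x)\ge\rC\}$, $V=\{x:f(x)\ge\rP\}$ and $W=\{x:f(x)=\rD\}$. Both $(U,P(V),W)$ and $(U,O(W),V)$ have profile $f$. Raising $f$ can only enlarge $U$ and $V$ and shrink $W$, which preserves violations.
\end{proof}

The notation $O^*(\cdot)$ hides factors polynomial in the size of the input. SETH \cite{ip} states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT with $v$ variables cannot be solved in time $O^*((2-\varepsilon)^v)$. We use it through the following result on constraint satisfaction problems (CSPs).

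\begin{theorem}[{Lampis \cite[Theorem 2]{lampis}}]\label{thm:csp}
Assume SETH. For every integer $Q\ge2$ and every real $1\le c<Q$, there is a $q$ such that CSPs with $v$ variables, a domain of size $Q$ and at most $q$ variables per constraint cannot be solved in time $O^*(c^v)$.
\end{theorem}

\section{Complexity of Norm Synthesis}

We treat single norms and sets of norms together. Throughout, $m\ge1$ is a fixed integer.

\begin{definition}
The \emph{$m$-norm synthesis problem} is the following:
\begin{description}
\item[Instance] A finite set $\Gamma$ of traces, partitioned into $\Gamma_T$ and $\Gamma_F$.
\item[Question] Is there a set of at most $m$ conditional norms such that
\begin{description}
\item[Neg] each trace in $\Gamma_F$ violates at least one of them
\item[Pos] each trace in $\Gamma_T$ violates none of them?
\end{description}
\end{description}
\end{definition}

By Lemma~\ref{lem:profile}, the answer is the same whether we ask for prohibitions, obligations or profiles. In particular, the two synthesis problems of \cite{source} both coincide with the case $m=1$.

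\subsection{The Number of Strictest Norms}

\begin{definition}[Strictest Profile]
Let $\Delta$ be a finite set of traces over a set of states, not all of which need occur in $\Delta$. A profile is \emph{admissible} for $\Delta$ if no trace in $\Delta$ violates it, and \emph{strictest} if it is maximal among the admissible profiles. We write $\Max(\Delta)$ for the set of strictest profiles, and $M(n)$ for the largest value of $|\Max(\Delta)|$ over a set of $n$ states.
\end{definition}

If $\Delta$ and $\Delta'$ are over disjoint sets of states, then $\Max(\Delta\cup\Delta')=\Max(\Delta)\times\Max(\Delta')$. Hence $M(n+n')\ge M(n)M(n')$, and by Fekete's lemma we can define
\[
\lambda=\lim_{n\to\infty}M(n)^{1/n}=\sup_{n\ge1}M(n)^{1/n}.
\]
We call $\Delta$ \emph{extremal} if it attains $M(n)$. Every state occurs in an extremal $\Delta$. Indeed, an unused state $x$ has role $\rF$ in every strictest profile, and adding the trace $(x)$ doubles the count by giving $x$ a free choice between $\rC$ and $\rP$. So no profile that is admissible for an extremal $\Delta$ uses the role $\rF$.

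\begin{theorem}\label{thm:lambda}
We have $M(16)\ge136320$, and $M(n)\le(5/2)^n$ for every $n$. Consequently $2.09<\lambda\le2.5$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Place $k$ states on a circle, and fix an integer $J\ge1$. A \emph{tour} is a trace of at least two states that moves clockwise, possibly skipping states, through less than a full turn in total. Each state of the circle that lies strictly between the start and the end of the tour is charged $1$ if it is visited and $2$ if it is skipped. The \emph{price} of the tour is the total charge. Let $\Delta$ be the set of tours of price less than $J$. Every state occurs in $\Delta$, because two neighbours form a tour of price $0$. Any segment with at least two states of a tour in $\Delta$ is again in $\Delta$.

Consider a profile $f$ whose roles, read clockwise from some starting point, spell
\[
\rC^a\,u\,\rP^b,\qquad a,b\ge1,
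\]
where $u$ is a word over $\{\rN,\rD\}$ in which the number of $\rN$s plus twice the number of $\rD$s is exactly $J$. We claim that $f\in\Max(\Delta)$.

A tour whose roles spell $\rC\rN^r\rP$ has all the states of $u$ strictly between its ends. It is charged at least $1$ for each state with role $\rN$, and it skips each state with role $\rD$. Its price is therefore at least $J$, so $f$ is admissible.

To see that $f$ is maximal, it suffices by Lemma~\ref{lem:profile} to show that no single state $x$ can be raised by one step. Let $\rho$ be the tour that starts at the last $\rC$, visits all the $\rN$s, and ends at the first $\rP$. Its price is exactly $J$.
\begin{itemize}
\item If $x$ is raised from $\rD$ to $\rN$, inserting $x$ into $\rho$ gives a violating tour of price $J-1$.
\item If $x$ is raised from $\rN$ to $\rC$, the part of $\rho$ starting at $x$ is a violating tour of price at most $J-1$.
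\item If $x$ is raised from $\rN$ to $\rP$, the same holds for the part of $\rho$ ending at $x$.
\item If $x$ is raised to $\rF$, any tour in $\Delta$ that contains $x$ is violating.
\end{itemize}
This proves the claim.

The starting point is determined by $f$ and can be chosen in $k$ ways. If $u$ has length $\ell$, then it contains $J-\ell$ letters $\rD$, and there are $k-1-\ell$ choices of $(a,b)$. Hence
\[
M(k)\ \ge\ k\sum_{\ell=0}^{k-2}(k-1-\ell)\binom{\ell}{J-\ell}.
\]
Already $k=7$ and $J=6$ give $140>2^7$. For $k=16$ and $J=19$ we obtain
\[
16\,(2002+2\cdot1716+3\cdot792+4\cdot165+5\cdot10)=136320>2.09^{16}.
\]

\emph{Upper bound.} Let $\Delta$ be extremal on $n$ states. Say that $f\in\Max(\Delta)$ \emph{fits} a partition $(X,Y,Z)$ of the states if
\[
f^{-1}(\rC)=X,\qquad f^{-1}(\rN)\subseteq Y,\qquad f^{-1}(\rD)\subseteq Z.
\]
We claim that at most one $f$ fits a given partition. Call a state $y\notin X$ \emph{exposed} if some trace in $\Delta$ has a segment $(x,w_1,\ldots,w_r,y)$ with $r\ge0$, $x\in X$ and $w_1,\ldots,w_r\in Y$. This notion does not depend on $f$. Now let $f$ fit the partition.

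Suppose $f(y)\in\{\rN,\rD\}$. By maximality, raising $y$ to $\rP$ makes some segment spell $\rC\rN^r\rP$. This segment must contain $y$, and can contain it only in the last position. So $y$ is exposed.

Suppose instead that $f(y)=\rP$ and that $y$ is exposed through $(x,w_1,\ldots,w_r,y)$. Each $w_i$ is in $Y$ and so has role $\rN$ or $\rP$. The first state with role $\rP$ after $x$ then completes a violation of $f$, which is impossible.

Thus $f$ is $\rC$ on $X$, $\rN$ on the exposed states of $Y$, $\rD$ on the exposed states of $Z$, and $\rP$ elsewhere. This proves the claim.

Put each state independently into $X$, $Y$ or $Z$ with probabilities $1/5$, $2/5$ and $2/5$. If $f$ has $c_f$ states with role $\rC$ and $p_f$ states with role $\rP$, it fits with probability
\[
(1/5)^{c_f}(4/5)^{p_f}(2/5)^{n-c_f-p_f}=(2/5)^n\,2^{p_f-c_f}.
\]
These events are disjoint, so $\sum_f 2^{p_f-c_f}\le(5/2)^n$. Reversing all traces and exchanging $\rC$ with $\rP$ preserves strictest profiles, so also $\sum_f 2^{c_f-p_f}\le(5/2)^n$. Adding the two inequalities and using $2^i+2^{-i}\ge2$ gives $|\Max(\Delta)|\le(5/2)^n$.
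\end{proof}

\subsection{Upper Bound for Synthesis}

Next we show that the strictest profiles can be listed in time proportional to their worst-case number, up to a polynomial factor. The algorithm does not need to know $\lambda$.

\begin{theorem}\label{thm:algorithm}
The $m$-norm synthesis problem can be solved in time $O^*(\lambda^{mn})$, and hence in time $O^*(2.5^{mn})$.
\end{theorem}

\begin{proof}
Each profile in a solution can be raised to a member of $\Max(\Gamma_T)$, and by Lemma~\ref{lem:profile} this preserves \textbf{Neg}. It therefore suffices to compute $\Max(\Gamma_T)$ and try its at most $M(n)^m\le\lambda^{mn}$ tuples of length $m$.

List the segments of the positive traces as $w_1,\ldots,w_h$ in order of non-decreasing length. There are polynomially many. Let $\Delta_i=\{w_1,\ldots,w_i\}$, regarded as a set of traces over $S$. Then $\Max(\Delta_0)$ contains only the constant profile $\rF$, and $\Max(\Delta_h)=\Max(\Gamma_T)$.

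We claim that every $g\in\Max(\Delta_i)$ differs in at most one state from some member of $\Max(\Delta_{i-1})$. Choose $f\in\Max(\Delta_{i-1})$ with $g\le f$. If $w_i$ does not violate $f$, then $f=g$ by the maximality of $g$. Otherwise $g(x)<f(x)$ for some state $x$ of $w_i$. Let $f'$ be $f$ with the role of $x$ lowered to $g(x)$. Then $g\le f'\le f$, so $f'$ is admissible for $\Delta_{i-1}$.

All proper segments of $w_i$ are in $\Delta_{i-1}$. So $w_i$ can violate a profile admissible for $\Delta_{i-1}$ only if its roles spell one particular word: $\rF$ if $|w_i|=1$, and $\rC\rN^{|w_i|-2}\rP$ otherwise. They spell this word under $f$, and therefore not under $f'$. Hence $f'$ is admissible for $\Delta_i$, and $g=f'$ by maximality. This proves the claim.

To compute $\Max(\Delta_i)$, generate the $4n+1$ profiles that differ in at most one state from each member of $\Max(\Delta_{i-1})$. Keep those that are admissible for $\Delta_i$ and cease to be so when any one state is raised. Remove duplicates by sorting. Since $|\Max(\Delta_{i-1})|\le M(n)$, each stage takes time $O^*(\lambda^n)$.
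\end{proof}

\subsection{Lower Bound for Synthesis}

The reduction for prohibitions in \cite{source} forces the condition $X_C$. No reduction that does this can establish a base above $2$, since one can then try each $X_D$ together with the largest $X_P$ that the positive traces allow. We instead use the strictest profiles of an extremal set as the values of a CSP variable. Two gadgets are needed.

The \emph{frame} is a set of traces over the auxiliary states $s,t,d,z_1,\ldots,z_m$.
\begin{itemize}
\item Its negative traces are $(s,z_j,t)$ for each $j$.
\item Its positive traces are $(s,d,t)$; $(s,z_j)$ and $(z_j,t)$ for each $j$; and $(s,z_i,z_j,t)$ for all $i\ne j$.
\end{itemize}
A profile has \emph{type $j$} if it gives $s$ role $\rC$, $t$ role $\rP$, $z_j$ role $\rN$, and all other auxiliary states role $\rD$.

Let $g$ be a profile on a non-empty set $B$ of non-auxiliary states. The \emph{test} $T_j(g)$ is the concatenation of one piece for each $x\in B$, chosen according to $g(x)$:
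\begin{center}
\begin{tabular}{cll}
\toprule
$g(x)$ & piece & violates a profile $f$ of type $j$ iff\\
\midrule
$\rD$ & $(s,z_j,x,z_j,t,d)$ & $f(x)\in\{\rN,\rC,\rP,\rF\}$\\
$\rN$ & $(s,z_j,x,d,x,z_j,t,d)$ & $f(x)\in\{\rC,\rP,\rF\}$\\
$\rC$ & $(s,z_j,x,d)$ & $f(x)\in\{\rP,\rF\}$\\
$\rP$ & $(x,z_j,t,d)$ & $f(x)\in\{\rC,\rF\}$\\
$\rF$ & $(d)$ & never\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:test}
\leavevmode
\begin{enumerate}
\item[(a)] A set of at most $m$ profiles classifies the frame correctly iff it consists of one profile of each type $1,\ldots,m$.
\item[(b)] If $f$ has type $j$, then $T_j(g)$ violates $f$ iff $f|_B\not\le g$.
\item[(c)] If $f$ has type $i\ne j$ and does not use $\rF$, then $T_j(g)$ does not violate $f$.
\item[(d)] A concatenation of tests violates a profile of any type iff one of the tests does.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $f$ is violated by $(s,z_j,t)$ and by no positive trace of the frame. Every auxiliary state occurs in a positive trace, so none has role $\rF$. Since $(s,z_j)$ and $(z_j,t)$ are positive, the roles of $(s,z_j,t)$ spell $\rC\rN\rP$. The traces $(s,d,t)$ and $(s,z_i,z_j,t)$ then force role $\rD$ on $d$ and on each $z_i$ with $i\ne j$. So $f$ has type $j$. Conversely, $(s,z_j,t)$ is the only trace of the frame that violates a profile of type $j$. This proves (a).

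Every piece ends in $d$, which has role $\rD$ in every type. So a violating segment lies within one piece, which gives (d). The last column of the table follows from the definition of violation, and in each row it says $f(x)\not\le g(x)$. This gives (b). In (c), both $z_j$ and $d$ have role $\rD$, and of any two consecutive states in a piece one is $z_j$ or $d$.
\end{proof}

\begin{theorem}\label{thm:synthesis}
Assume SETH, and let $1\le b<\lambda$. The $m$-norm synthesis problem cannot be solved in time $O^*(b^{mn})$, even if the length of the traces is bounded by a constant depending on $b$. In particular, a single norm cannot be synthesised in time $O^*(2.09^n)$.
\end{theorem}

\begin{proof}
Choose $k$ with $M(k)>b^k$ and an extremal $\Delta$ on $k$ states. Let $A=\Max(\Delta)$, and let $q$ be given by Theorem~\ref{thm:csp} for $Q=|A|$ and $c=b^k$. All of these are constants.

Take a CSP with $v$ variables, domain $A$ and at most $q$ variables per constraint. After adding fewer than $m$ unused variables, we name the variables $y_{i,j}$, with $1\le i\le\lceil v/m\rceil$ and $1\le j\le m$. The states of our instance are the auxiliary states and, for each $i$, a separate copy $B_i$ of the $k$ states of $\Delta$, called a \emph{block}. The $j$th norm will hold the value of $y_{i,j}$ on $B_i$.

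The negative traces are:
\begin{itemize}
\item the negative traces of the frame;
\item for each constraint and each assignment $\alpha$ to its variables that it forbids, a \emph{constraint trace}. This is the concatenation, over the variables $y_{i,j}$ of the constraint, of the tests $T_j(\alpha(y_{i,j}))$ on the block $B_i$ [some variable must differ from $\alpha$].
\end{itemize}
The positive traces are:
\begin{itemize}
\item the positive traces of the frame;
\item a copy of $\Delta$ on each block [on each block, each norm lies below a member of $A$].
\end{itemize}
The two sets are disjoint, since constraint traces end in $d$ and no positive trace does. The construction takes polynomial time, and all traces have bounded length. We claim that the instance has a solution iff the CSP does.

Assume $\sigma$ satisfies the CSP. Let $f_j$ be the profile of type $j$ that equals $\sigma(y_{i,j})$ on each $B_i$. These profiles classify the frame correctly and satisfy \textbf{Pos}. For a forbidden assignment $\alpha$, some variable has $\sigma(y_{i,j})\ne\alpha(y_{i,j})$. Distinct members of $A$ are incomparable, so $\sigma(y_{i,j})\not\le\alpha(y_{i,j})$. By Lemma~\ref{lem:test}(b), the constraint trace of $\alpha$ violates $f_j$. Hence \textbf{Neg} holds.

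Assume the instance has a solution. By Lemma~\ref{lem:test}(a), it consists of profiles $f_1,\ldots,f_m$ of types $1,\ldots,m$. Each $f_j|_{B_i}$ is admissible for $\Delta$, so it does not use $\rF$, and we can choose $\sigma(y_{i,j})\in A$ with $f_j|_{B_i}\le\sigma(y_{i,j})$. If $\sigma$ agreed with a forbidden assignment $\alpha$, then by Lemma~\ref{lem:test}(b)--(d) the constraint trace of $\alpha$ would violate none of the $f_j$. So $\sigma$ satisfies the CSP.

Finally, $n=k\lceil v/m\rceil+m+3$, so $mn=kv+O(1)$. An algorithm running in time $O^*(b^{mn})$ would solve the CSP in time $O^*((b^k)^v)$, contradicting Theorem~\ref{thm:csp}.
\end{proof}

\section{Complexity of Minimal Revision}\label{sec:revision}

In this section, we consider the problem of finding a correct norm close to a given one. The \emph{distance} between two norms of the same kind is the total number of states that must be added to or removed from the three sets of the first to obtain those of the second. This is the distance suggested in \cite{source}, the number of disjuncts added and removed, for formulas whose disjuncts are state descriptions.

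\begin{definition}
The \emph{minimal prohibition (obligation) revision problem} is the following:
\begin{description}
\item[Instance] A number $e$; a finite set $\Gamma$ of traces, partitioned into $\Gamma_T$ and $\Gamma_F$; an initial prohibition (obligation), given as three sets of states.
\item[Question] Is there a prohibition (obligation) such that
\begin{description}
\item[Dist] its distance from the initial norm is at most $e$
\item[Neg] each trace in $\Gamma_F$ violates it
\item[Pos] no trace in $\Gamma_T$ violates it?
\end{description}
\end{description}
\end{definition}

States outside $S$ never need to be changed. The \emph{cost} of a role for a state $x$ is the least number of changes to the three memberships of $x$ that gives it that role. We write $\cost(f)$ for the sum of the costs of the roles assigned by $f$. For a profile on $S$, this is the least distance from the initial norm to a norm with profile $f$.

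Our lower bounds use the frame with $m=1$, a set $B$ of further states, and one of the initial norms
\begin{equation}\label{eq:initial}
(\{s\},P(\{t\}),B\cup\{d\}) \qquad\text{or}\qquad (\{s\},O(B\cup\{d\}),\{t\}).
\end{equation}
Both have type $1$. For a state in $B$ the costs are as follows, and the last column defines a set $R$ of roles for each kind of norm.
\begin{center}
\begin{tabular}{lcccccl}
\toprule
 & $\rD$ & $\rN$ & $\rC$ & $\rP$ & $\rF$ & $R$\\
\midrule
prohibition & 0 & 1 & 1 & 1 & 2 & $\{\rD,\rC,\rP,\rF\}$\\
obligation & 0 & 1 & 2 & 2 & 3 & $\{\rD,\rN,\rC,\rP,\rF\}$\\
\bottomrule
\end{tabular}
\end{center}
The rows differ because a state can detach or violate a prohibition while remaining in $X_D$, but must leave $X_O$ to have any role other than $\rD$ in an obligation. An \emph{$R$-profile} is a profile that uses only roles in $R$. For profiles on a subset of $B$, the table gives two facts:
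\begin{enumerate}
\item[(i)] for every $f$ there is an $R$-profile $g\ge f$ of the same cost [for prohibitions, replace $\rN$ by $\rC$];
\item[(ii)] if $g$ is an $R$-profile, $g\le h$ and $g\ne h$, then $\cost(g)<\cost(h)$.
\end{enumerate}

\begin{theorem}\label{thm:revision}
Minimal prohibition revision can be solved in time $O^*(4^n)$, and minimal obligation revision in time $O^*(5^n)$. Assuming SETH, neither base can be lowered, even on instances with three positive traces.
\end{theorem}

\begin{proof}
For obligations, try all $5^n$ profiles. For prohibitions, we show that one role can be excluded for each state $x$. If $x$ occurs in a positive trace, it cannot have role $\rF$. Otherwise, raising the role of $x$ preserves both \textbf{Neg} and \textbf{Pos}. Let $c,p\in\{0,1\}$ indicate whether $x$ is initially in $X_C$ and in $X_P$. If $x$ is initially outside $X_D$, then $\rD$ costs $c+p+1$ and $\rN$ costs $c+p$, so $\rD$ is not needed. If $x$ is initially in $X_D$, then $\rN$ costs $c+p+1$ and $\rC$ costs $(1-c)+p$, so $\rN$ is not needed. This leaves $4^n$ profiles to try.

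For the lower bounds, fix the kind of norm and let $1\le b<|R|$. Choose $k$ with $|R|^k/(3k+1)>b^k$. The $R$-profiles on $k$ states have costs between $0$ and $3k$, so for some $J$ the set $A$ of those with cost exactly $J$ has more than $b^k$ members. By (ii), distinct members of $A$ are incomparable. Let $q$ be given by Theorem~\ref{thm:csp} for $Q=|A|$ and $c=b^k$.

Take a CSP with variables $y_1,\ldots,y_v$, domain $A$ and at most $q$ variables per constraint. Let $B$ consist of disjoint blocks $B_1,\ldots,B_v$ of $k$ states each. The initial norm is given by~\eqref{eq:initial}, and $e=vJ$. The negative traces are:
\begin{itemize}
\item the negative trace of the frame;
\item the constraint traces, defined as in the proof of Theorem~\ref{thm:synthesis} with $m=1$;
\item the test $T_1(g)$, for each block and each $R$-profile $g$ on that block with $\cost(g)<J$ [every block must cost at least $J$].
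\end{itemize}
The positive traces are the three positive traces of the frame.

Assume $\sigma$ satisfies the CSP. The profile of type $1$ that equals $\sigma(y_i)$ on each $B_i$ has cost $vJ$ and classifies the frame correctly. Every constraint trace violates it, as in Theorem~\ref{thm:synthesis}. So does every additional test $T_1(g)$, because $\sigma(y_i)\le g$ would imply $\cost(g)\ge J$ by (ii).

Assume $f$ is a correct profile of cost at most $vJ$. It has type $1$. By (i), choose $R$-profiles $g_i\ge f|_{B_i}$ with $\cost(g_i)=\cost(f|_{B_i})$. The test $T_1(g_i)$ does not violate $f$, so it is not a negative trace, and hence $\cost(g_i)\ge J$. These $v$ costs sum to at most $vJ$, so each equals $J$ and $g_i\in A$. If the assignment $y_i\mapsto g_i$ agreed with a forbidden assignment, then by Lemma~\ref{lem:test}(b) and (d) the corresponding constraint trace would not violate $f$. So the CSP is satisfiable.

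Since $n\le kv+4$, an algorithm running in time $O^*(b^n)$ would contradict Theorem~\ref{thm:csp}.
\end{proof}

The hardness here is not inherited from synthesis, as it is in \cite{source}. Since $|A|\ge2$, the cost $J$ is less than that of the constant profile $\rF$ on a block. So every instance constructed above is classified correctly by the profile of type $1$ that is $\rF$ on all of $B$.

The same construction determines the base for finding the best norm when no perfect one is required.

\begin{corollary}
Given $\Gamma$ and $e$, one can decide in time $O^*(5^n)$ whether some norm misclassifies at most $e$ traces. Assuming SETH, the base cannot be lowered.
\end{corollary}

\begin{proof}
For the upper bound, try all profiles. For the lower bound, take the obligation instance from Theorem~\ref{thm:revision}, with $e=vJ$, and drop the initial norm. Repeating the last state of a trace does not change which profiles it violates. Replace each trace by the $e+1$ traces, with the same label, in which its last state is repeated $0,1,\ldots,e$ more times. Then add the positive traces $(s,x)$, $(x,t)$ and $(s,x,t)$ for each $x\in B$.

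A profile with at most $e$ errors classifies every original trace correctly, and so has type $1$. For a profile of type $1$, the number of errors on the three new traces for $x$ is $0,1,2,2,3$ when $x$ has role $\rD,\rN,\rC,\rP,\rF$ respectively. These are the costs for obligations, so the two instances have the same answer.
\end{proof}

\section{Complexity of Repeated Revision}

We now consider a designer who sees the traces one at a time. The bounds in this section need no complexity assumption.

\begin{definition}[Revision Process]
A set $S$ of $n$ states is known to the designer. All traces over $S$ are labelled by an unknown set of at most $m$ norms. In each round the designer proposes a set of at most $m$ norms. If the proposal classifies all traces over $S$ correctly, the process ends. Otherwise an adversary shows the designer a misclassified trace. We write $K_m(n)$ for the least worst-case number of rounds of a deterministic policy with unlimited computing power.
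\end{definition}

\begin{theorem}\label{thm:rounds}
For $n>m+3$,
\[
M(n-m-3)^m\ \le\ K_m(n)\ \le\ (3mn+1)\,M(n)^m.
\]
Hence $K_m(n)=\lambda^{mn\pm o(n)}$ for every fixed $m$.
\end{theorem}

\begin{proof}
For the upper bound, represent a set of at most $m$ norms as an $m$-tuple of profiles, padding with the constant profile $\rD$. Give the roles $\rD,\rN,\rC,\rP,\rF$ the heights $0,1,2,2,3$. The height of a tuple is the sum of the heights of its $mn$ roles, and lies between $0$ and $3mn$. The policy proposes a tuple of greatest height among those that are correct on the traces seen so far. The heights of the proposals never increase, and no proposal is repeated.

Consider the first round in which a proposal has height $h$, and let $\Delta$ be the set of positive traces seen before that round. Every proposal of height $h$ was, at that time, a correct tuple of greatest height. Each of its components is therefore in $\Max(\Delta)$, since otherwise raising that component would give a correct tuple of greater height. So there are at most $M(n)^m$ proposals of each height.

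For the lower bound, use $m+3$ states for the frame, and let $\Delta$ be extremal on the set $B$ of remaining states. For each tuple $a\in\Max(\Delta)^m$, the \emph{candidate} $H_a$ consists of the profiles of type $j$ that equal $a_j$ on $B$, for $j=1,\ldots,m$. All candidates give the traces of the frame their stated labels, and label the traces in $\Delta$ positive.

If a proposal misclassifies one of these traces, the adversary shows that trace, which eliminates no candidate. Otherwise the proposal consists of profiles $f_1,\ldots,f_m$ of types $1,\ldots,m$, and there is a tuple $g\in\Max(\Delta)^m$ with $f_j|_B\le g_j$ for all $j$. By Lemma~\ref{lem:test}, the trace $T_1(g_1)\cdots T_m(g_m)$ violates none of the $f_j$, but is negative for every candidate other than $H_g$. So, as long as two candidates remain, the adversary can show a misclassified trace that eliminates at most one. After $|\Max(\Delta)|^m-1$ rounds, some candidate is consistent with all the answers, and for that candidate every proposal so far was wrong.
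\end{proof}

The policy in this proof always proposes strictest norms. A designer who prefers to stay close to the norm originally in force can need exponentially more rounds.

\begin{theorem}
Let $m=1$ and $n>4$. Consider any policy that always proposes a norm at least distance from a fixed initial norm, among the norms of the same kind that are correct on the traces seen so far. For the initial norms~\eqref{eq:initial} with $|B|=n-4$, such a policy needs at least $4^{n-4}$ rounds in the worst case for the prohibition, and at least $5^{n-4}$ for the obligation.
\end{theorem}

\begin{proof}
The unknown norm has type $1$ and is $\rF$ on all of $B$. If a proposal misclassifies a trace of the frame, the adversary shows that trace. Otherwise the proposal has type $1$; let $h$ be its profile on $B$. Unless $h$ is constantly $\rF$, the adversary shows $T_1(h)$, which is negative and misclassified by Lemma~\ref{lem:test}(b).

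Let $g$ be any $R$-profile on $B$. If the process ends, there is a first round whose proposal has type $1$ and satisfies $g\le h$. At the start of this round, the profile of type $1$ that equals $g$ on $B$ is correct on all traces seen, again by Lemma~\ref{lem:test}(b). The policy minimises distance, so $\cost(h)\le\cost(g)$, and $h=g$ by fact (ii) of Section~\ref{sec:revision}. Thus each of the $|R|^{n-4}$ profiles $g$ accounts for a different round.
\end{proof}

\section{Conclusions}

We studied norm synthesis and revision as a function of the number of states in the data. Under SETH, the optimal base is $\lambda$ for synthesis, $4$ for minimal prohibition revision and $5$ for minimal obligation revision, where distance counts states added and removed. The same constant $\lambda$ gives, unconditionally, the growth rate of the number of rounds needed to revise a norm on counterexamples. We have characterised $\lambda$ as the growth rate of the number of strictest norms and shown that $2.09<\lambda\le2.5$, but we have not determined its value. By Theorems~\ref{thm:algorithm} and~\ref{thm:synthesis}, any better estimate of $M(n)$ carries over directly to the running time or to the lower bound. Our synthesis algorithm uses exponential space, and we do not know whether the base $\lambda$ can be achieved in polynomial space.

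\end{document}
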